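\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\newcommand{\UN}{\ensuremath{\mathsf{UN}}}
\newcommand{\AAm}{\ensuremath{\mathsf{AA}^{-}}}
\newcommand{\AAp}{\ensuremath{\mathsf{AA}^{+}}}
\newcommand{\AAs}{\ensuremath{\mathsf{AA}^{\star}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}
\title{\textbf{From Social Equality to the Best Attainable Equality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When selection shapes the qualifications of future applicants, demographic parity can bring groups together, but it may do so at a low level. Mouzannar, Ohannessian and Srebro made this dilemma precise. Under-accepting the advantaged group guarantees equality, at the disadvantaged group's equilibrium. Over-accepting the disadvantaged group leads to the better equilibrium when it equalizes, but it may not equalize. Must an institution that does not know the dynamics choose between the two?

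In their continuous-time model, we give a single policy that removes the dilemma, for any number of groups. It observes only the qualification profiles, keeps exact demographic parity at all times, and reaches equality under weaker hypotheses than the original guarantee. Unless the least qualified group is already declining toward a point of no return, its long-run utility is also optimal. No policy under which the groups become alike in qualification and treatment earns more, even one that knows the dynamics and ignores parity. We give a formula for this optimum. We show that the result cannot be extended to memoryless policies, to all starting points, or to discrete time. We also give necessary and sufficient conditions for myopic affirmative action to equalize.
\end{abstract}

\section{Introduction}

An institution that admits, hires or lends also changes the population from which it will select next. A fairness constraint should therefore be judged partly by the society it produces. One question is whether the groups eventually become equally qualified. Another is how qualified they then are, since a gap can be closed from either end.

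Mouzannar, Ohannessian and Srebro \cite{MOS} studied both questions for two groups whose qualifications respond, through arbitrary smooth functions, to the rates at which their members are selected. An institution that maximizes its current utility under demographic parity, or affirmative action (AA), either rejects qualified members of the advantaged group (\AAm) or accepts unqualified members of the other group (\AAp). Their main results, Theorems 3 and 4 of \cite{MOS}, concern societies with several equilibria. Under regularity assumptions \AAm{} reaches equality, but with no more long-term utility than unconstrained selection. \AAp{} gives no less long-term utility than unconstrained selection \emph{if} it reaches equality, which is not guaranteed.

This paper shows that one policy can have both advantages, and can do better than either. Once the groups are nearly equal, any treatment that would have lifted the least qualified group can be given to all of them, and identical treatment never widens the gap. The difficulty is that the institution does not know which treatments help, and a harmful one may push society into a trap that it cannot leave. The disparity itself supplies the missing information. Two unequal groups under the same treatment reveal how a group would evolve at levels \emph{below} both of them. This identifies a safe fallback before any risk is taken.

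The paper makes three contributions.
\begin{itemize}
\item It gives exact conditions for myopic AA to equalize any number of groups (Theorem \ref{th:myopic}). In continuous time this settles when over-acceptance equalizes, a question raised in the conclusion of \cite{MOS}.
\item As its main result, it gives one policy that satisfies AA, reaches equality, and from every recoverable start attains the optimal long-run utility, without being told the dynamics (Theorem \ref{th:main}).
\item It proves that none of memory, recoverability and continuous time can be dropped from that result (Theorem \ref{th:limits}).
\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} sets up the model. Sections \ref{sec:myopic} and \ref{sec:main} treat myopic and adaptive institutions. Longer proofs are in Appendix \ref{apx}.

\section{Related Work}\label{sec:related}

Self-sustaining inequality between ex-ante identical groups is a classical subject in economics \cite{CL}, and the delayed effects of fairness constraints in machine learning were studied in \cite{Liu18}. The closest work is \cite{MOS}, whose model is used here. Later analyses of myopic policies changed the model, to Beta-distributed scores \cite{WK}, hidden qualifications \cite{Zhang}, replicator dynamics \cite{RL}, or parity penalties with several qualification levels \cite{MG}. They describe when a given rule does or does not equalize.

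A second line designs interventions for a specified model of the dynamics. Examples are subsidies \cite{Liu20,Ach}, planned allocations \cite{HK,RVF}, and investment policies with a small long-run price of fairness \cite{JW}. For unknown dynamics, Yin et al.\ \cite{Yin} prove sublinear regret and sublinear fairness violation in an episodic linear Markov decision process. Here there is a single trajectory with possibly irreversible moves, the dynamics are nonparametric, and parity is never violated. On the other hand, our transitions are deterministic. Work on safe exploration commonly assumes that a safe control is known at the outset, as in \cite{BRB}. Our policy has to find one.

Several tools are borrowed. Contraction of the gap under common selection rates was observed for \AAm{} in \cite[Lemma 5]{MOS}. Trading utility against the drift of a quadratic potential is the drift-plus-penalty method \cite{Neely}. Following an optimistic candidate until it underperforms is familiar from general reinforcement learning, for example \cite{RH}. The upper bound uses a storage function, as in economic model predictive control \cite{AAR}.

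\section{Model}\label{sec:model}

\subsection{Society and institution}

There are $m\ge2$ groups with population shares $g_j>0$. The \emph{qualification profile} $\pi_j(t)\in[0,1]$ is the qualified fraction of group $j$. Groups are labeled so that $\pi_1(0)\le\dots\le\pi_m(0)$. The \emph{gap} is $\Delta=\max_j\pi_j-\min_j\pi_j$.

The institution observes the profiles and gives each group a pair of \emph{selection rates} $\beta_j=(a_j,b_j)$. Here $a_j$ is the fraction of the group that is unqualified and selected, and $b_j$ is the fraction that is qualified and selected. The pairs available for a group at level $z$ form the set
\[
W(z)=[0,1-z]\times[0,z].
\]
The two kinds of individuals have utilities $u(0)\le0<u(1)$, scaled to lie in $[-1,1]$. Write $U(a,b)=u(0)a+u(1)b$. The institutional utility at time $t$ is $U_t=\sum_jg_jU(\beta_j(t))\in[-1,1]$. \emph{Affirmative action} requires $a_j+b_j$ to be the same for all $j$.

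\subsection{Influence dynamics}

The \emph{dynamics} are two continuously differentiable functions $f_0,f_1:[0,1]^2\to[0,1]$. They give the probability that an unqualified, respectively qualified, individual is qualified after responding to the rates of their group. Put
\begin{equation}\label{eq:F}
F(z,\beta)=zf_1(\beta)+(1-z)f_0(\beta)-z=f_0(\beta)-r(\beta)z,
\qquad r=1-f_1+f_0 .
\end{equation}
Then $|F|\le1$, and the \emph{mobility} $r$ lies in $[0,2]$. In continuous time (CT), $\dot\pi_j=F(\pi_j,\beta_j)$. In discrete time (DT), $\pi_j(t+1)=\pi_j(t)+F(\pi_j(t),\beta_j(t))$. As in \cite{MOS}, time is continuous unless stated otherwise. An \emph{instance} consists of dynamics and a starting point.

A \emph{policy} chooses available rates from the history of the profiles. The rates must be measurable in time, and the trajectory must be uniquely determined on every time interval. A policy is \emph{uninformed} if its rule does not depend on $(f_0,f_1)$.

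\begin{definition}[Equality]
A policy \emph{reaches equality} if $\Delta(t)\to0$. It reaches \emph{full equality} if in addition $\beta_i(t)-\beta_j(t)\to0$ for all $i,j$.
\end{definition}

If all groups receive the same pair $\beta(t)$, then \eqref{eq:F} gives $\dot\pi_i-\dot\pi_j=-r(\beta)(\pi_i-\pi_j)$. Their order is then preserved, and
\begin{equation}\label{eq:gap}
\Delta(t)=\Delta(0)\exp\Big(-\int_0^t r(\beta(s))\,ds\Big).
\end{equation}

\subsection{Unconstrained selection}

The unconstrained policy \UN{} selects exactly the qualified. Under it each group follows
\[
\dot z=h(z):=F(z,(0,z)).
\]
The zeros of $h$ are the \emph{\UN{} equilibria}. Every solution converges monotonically to one of them, called the \emph{natural limit} of the group.

Call an instance \emph{regular} if it meets the hypotheses used in \cite{MOS} for disparate equilibria:
\begin{itemize}
\item the \UN{} map $f(z)=z+h(z)$ has finitely many attracting fixed points, with $|f'|<1$ at each, whose basins are intervals separated by single unstable fixed points;
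\item $f_1\ge f_0$ (status quo bias);
\item group 1 starts in one of these basins.
\end{itemize}
In a regular instance the natural limit $e$ of group 1 has $h'(e)<0$. As observed in \cite{MOS}, this forces $r(0,e)>0$. Indeed, if $r(0,e)=0$ then $f_0(0,e)=0$ and $f_1(0,e)=1$ are extreme values, so $h'(e)=e\,\partial_bf_1(0,e)+(1-e)\,\partial_bf_0(0,e)\ge0$.

\section{Affirmative Action under Myopic Selection}\label{sec:myopic}

With many groups, a myopic institution may under-accept some and over-accept others.

\begin{proposition}\label{prop:pivot}
Suppose $\pi_1\le\dots\le\pi_m$. Let the \emph{pivot} $p$ be the least index with $g_1+\dots+g_p\ge u(1)/(u(1)-u(0))$. Then the current utility is maximized under AA by
\[
\beta_j=\big((\pi_p-\pi_j)_+,\ \min(\pi_j,\pi_p)\big).
\]
\end{proposition}

Call this policy \emph{myopic AA}. The cases $p=1$ and $p=m$ are the policies \AAm{} and \AAp{}.

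\begin{theorem}\label{th:myopic}
\leavevmode
\begin{enumerate}
\item[(a)] In CT, myopic AA with pivot $p$ reaches equality from every start $\pi_1(0)\le\dots\le\pi_m(0)$ if and only if every \UN{} equilibrium $e$ satisfies both of the following:
\begin{itemize}
\item[$(-)$] if $p<m$ and $e<1$, then $r(0,e)>0$;
\item[$(+)$] if $p>1$, then $F(z,(e-z,z))>0$ for all $z\in[0,e)$.
\end{itemize}
For a given start it suffices that they hold at the natural limit of the pivot. All groups then converge to that limit.
\item[(b)] In DT, \AAm{} reaches equality from every start if and only if $r(0,z)\ne0$ for all $z<1$ and $r(0,z)\ne2$ for all $z<1/2$.
\end{enumerate}
\end{theorem}

No contraction, finiteness or status quo assumption is made. Part (a) contains the CT equality guarantees in Theorems 1 and 3 of \cite{MOS}. It also explains the dilemma. Under-acceptance needs only some mobility at one point. Over-acceptance needs one prescribed treatment to help at every level below $e$.

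\section{Affirmative Action under Unknown Dynamics}\label{sec:main}

From now on, $e$ is the natural limit of group 1. The following is the only standing hypothesis.

\begin{assumption}\label{as}
$\Delta(0)>0$. Either $e>0$ and $h>0$ on some interval $(e-\epsilon,e)$, or $e=0$ and $r(0,0)>0$.
\end{assumption}

Every regular instance with unequal groups satisfies it. It also allows infinitely many equilibria, degenerate equilibria, failure of status quo bias, and instances on which \AAm{} does not equalize.

\subsection{The Best Attainable Equality}

The fastest possible improvement of a group at level $z$ is
\[
H(z)=\max_{\beta\in W(z)}F(z,\beta).
\]
A level with $H(z)\le0$ is a \emph{point of no return}, since no policy can move a group upward through it. Note that $H(1)\le0$. For $\lambda\ge0$ define
\begin{equation}\label{eq:v}
M(z,\lambda)=\max_{\beta\in W(z)}\big[U(\beta)+\lambda F(z,\beta)\big],
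\qquad v(z)=\inf_{\lambda\ge0}M(z,\lambda)\in[-\infty,1].
\end{equation}
By Lagrange duality, $v(z)$ is the largest mean utility of a mixture of treatments under which level $z$ does not decline. The proofs use only \eqref{eq:v} and two immediate consequences:
\begin{equation}\label{eq:vb}
v(z)\le M(z,0)=u(1)z,\qquad v(z)\ge U(\beta)\ \text{ if }\beta\in W(z)\text{ and }F(z,\beta)\ge0 .
\end{equation}
In particular $v(z)=u(1)z$ whenever $h(z)\ge0$.

\begin{definition}[Ceiling and value]
The \emph{ceiling} and the \emph{value} of an instance are
\[
c=\min\{z\ge e:H(z)\le0\},\qquad V=\sup\big\{v(z):z\in\{e\}\cup[e,c)\big\}.
\]
The start is \emph{recoverable} if $\pi_1(0)\le e$ or $\pi_1(0)<c$.
\end{definition}

Always $V\ge v(e)=u(1)e$, which is the long-run utility of \AAm. A start fails to be recoverable only if group 1 declines under \UN{} and $[e,\pi_1(0)]$ contains a point of no return. In particular, a society that has settled at disparate equilibria is recoverable.

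\begin{theorem}[Main result]\label{th:main}
Fix $\eta>0$. There is a deterministic uninformed policy \AAs, depending only on $u$ and $\eta$, with the following properties on every instance that satisfies Assumption \ref{as}.
\begin{enumerate}
\item[(i)] \emph{Equality.} All groups receive the same pair of rates at every time, so AA holds exactly. The gap never increases, and $\Delta(T)\le\exp(-\Omega(T^{3/4}))$.
\item[(ii)] \emph{Safety.} No group ever falls below $\min(\pi_1(0),e)-\eta$.
\item[(iii)] \emph{Utility.} $\liminf_{T\to\infty}\frac1T\int_0^TU_t\,dt\ge V$. Moreover, for each $z\in[e,c)$,
\[
\int_0^TU_t\,dt\ge Tv(z)-O(T^{3/4}).
\]
\item[(iv)] \emph{Optimality.} If the start is recoverable, every policy that reaches full equality has
\[
\limsup_{T\to\infty}\frac1T\int_0^TU_t\,dt\le V,
\]
even if it knows the dynamics and violates AA. The same bound holds for every policy that merely reaches equality, provided that $c=e$ or that only one $\beta\in W(c)$ has $F(c,\beta)=0$.
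\end{enumerate}
The implied constants may depend on the instance, on $\eta$ and on $z$.
\end{theorem}

The two separate guarantees of \cite{MOS} thus hold for one policy.

\begin{corollary}\label{cor}
Under Assumption \ref{as}, \AAs{} reaches equality with long-run average utility at least $u(1)e$, and every group has long-run average qualification at least $e$. If the start is recoverable and \AAp, or myopic AA with any pivot, reaches equality at a level $e'$, then the same holds with $e'$ in place of $e$.
\end{corollary}
\begin{proof}
If myopic AA reaches equality at $e'$, all its rates tend to $(0,e')$. So (iv) gives $V\ge u(1)e'$. Now apply (iii), and note that $U_t\le u(1)\pi_j(t)$ for every $j$ when rates are common.
\end{proof}

The improvement can be as large as the model allows. Let $\psi$ be the $C^1$ step function that equals $0$ on $[0,0.7]$, equals $1$ on $[0.8,2]$, and equals $3s^2-2s^3$ with $s=10z-7$ in between. Its fixed points are the attracting points $0$ and $1$ and one unstable point.

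\begin{example}
Let $f_0=f_1=\psi(b)+(1-\psi(b))\chi(a)$, where $\chi:[0,1]\to[0,1]$ is smooth, $\chi(0)=\chi(1)=0$ and $\chi(0.1)=1$. Thus moderate over-acceptance helps and extreme over-acceptance does not. Start two groups at $(0,1)$. This instance is regular. Under \UN{} and under \AAp{} the gap stays equal to $1$, and under \AAm{} both groups tend to $0$. But $H(z)=1-z$, so $c=1$ and $V=u(1)$. Hence \AAs{} reaches equality with long-run average qualification $1$.
\end{example}

\subsection{Reaching It}\label{sec:policy}

The policy always gives all groups the same pair of rates. It begins by finding a fallback.

\paragraph{The sweep.} Let $y_0=\pi_1(0)$. If $y_0=0$, set $\alpha=0$ and skip this step. Otherwise use the pair $(0,b_t)$ with $b_t=y_0-2t$. This pair is available, since $\pi_1(t)\ge y_0-t$. By \eqref{eq:F} and \eqref{eq:gap},
\[
h(b_t)=\dot\pi_1(t)-\frac{\dot\Delta(t)}{\Delta(t)}\big(\pi_1(t)-b_t\big).
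\]
So at time $t>0$ the history determines $h$ on $[b_t,y_0]$. Once a positive value of $h$ has been seen, let $\hat z=\sup\{z\in[b_t,y_0]:h(z)>0\}$. Stop as soon as $b_t=0$, or $\hat z$ is defined and either $h(b_t)=0$ or $b_t\le\hat z-\eta$. Set $\alpha=(b_t+\hat z)/2$ if $\hat z$ is defined, and $\alpha=0$ otherwise. The \emph{fallback} is the pair $(0,\alpha)$.

\paragraph{The stages.} For $\tau\in[0,1]^2$, \emph{playing $\tau$} means giving every group the pair
\[
\big(\tau_0(1-\pi_m(t)),\ \tau_1\pi_1(t)\big),
\]
which is available to all of them. Write $\beta^\tau_y=(\tau_0(1-y),\tau_1y)$. After the sweep, the policy runs stages $n=2,4,8,\dots$. With $\delta=n^{-2}$, stage $n$ is as follows.
\begin{enumerate}
\item Use the fallback for time $n^3$.
\item Run $n^2$ \emph{blocks} of length $n^2$, each with a \emph{target} $\zeta\in\{0,1/n,\dots,1\}$. The \emph{record} of a target is the lowest average utility among its completed blocks in this stage, or $+\infty$ if there are none. Each block uses a target with the highest record.
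\item Divide each block into \emph{rounds} of length $\delta$. Let $y$ be the value of $\pi_1$ at the start of a round.
\begin{itemize}
\item If $\alpha>0$ and $y<\alpha+\delta$, use the fallback for the whole round.
\item Otherwise, spend time $\delta^2$ on trials. Play each $\tau\in\{0,\delta,2\delta,\dots,1\}^2$ for an equal share of this time, and let $\hat F(\tau)$ be the average rate of change of $\pi_1$ during its trial. For the rest of the round, play a grid point that maximizes
\[
U(\beta_y^\tau)+n(\zeta-y)_+\hat F(\tau).
\]
\end{itemize}
\end{enumerate}
Ties are broken in a fixed order. Within a round the institution is thus still myopic, except that it places a price on improving the least qualified group while that group is below the target.

\subsection{Limits to Further Improvement}

Theorem \ref{th:main} uses the history, needs a recoverable start for optimality, and is set in CT. Without any one of these, even Corollary \ref{cor} fails, and it fails on regular instances.

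\begin{theorem}\label{th:limits}
Consider two groups and a deterministic uninformed policy.
\begin{enumerate}
\item[(a)] Suppose its rates are a function of the current profiles only, and it reaches equality on all regular instances. Then on some regular instance with a recoverable start it sends both groups to $0$, while \AAp{} sends both to $1$.
\item[(b)] Suppose it satisfies AA and reaches equality on all regular instances. Then on some regular instance it sends both groups to $0$, while \AAp{} sends both to $1$.
\item[(c)] In DT there is a regular instance, starting at \UN{} equilibria, on which \AAm{} or \AAp{} reaches equality at a level $z$, while the policy eventually keeps some group at or below $z-1/2$.
\end{enumerate}
\end{theorem}

\section{Conclusions}

In a society that changes gradually and starts from a recoverable state, the choice between guaranteed equality and a high level of qualification can be avoided. An institution that remembers how the groups responded can equalize them and attain the value $V$. Neither demographic parity nor ignorance of the dynamics then costs anything in the long run, beyond the cost of full equality itself. When the least qualified group is already declining toward a point of no return, Theorem \ref{th:limits}(b) shows that the dilemma can be real.

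The guarantees on utility and qualification concern time averages. The common level need not converge, and advantaged groups may decline before all groups rise. The policy relies on exact observation of the profiles and on rapid changes of rates, and the exponent $3/4$ is not claimed to be optimal. What can be attained from noisy observations remains open.

\begin{thebibliography}{99}
\bibitem{Ach} K. Acharya, E. R. Arunachaleswaran, S. Kannan, A. Roth, J. Ziani. Wealth dynamics over generations: analysis and interventions. arXiv:2209.07375.
\bibitem{AAR} D. Angeli, R. Amrit, J. B. Rawlings. On average performance and stability of economic model predictive control. \emph{IEEE Trans. Automatic Control} 57, 2012.
\bibitem{BRB} L. Brogat-Motte, A. Rudi, R. Bonalli. Safely learning controlled stochastic dynamics. arXiv:2506.02754.
\bibitem{CL} S. Coate, G. C. Loury. Will affirmative-action policies eliminate negative stereotypes? \emph{American Economic Review} 83, 1993.
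\bibitem{HK} H. Heidari, J. Kleinberg. Allocating opportunities in a dynamic model of intergenerational mobility. arXiv:2101.08451.
\bibitem{JW} S. Jabbari, C. Wang. Price of fairness in short-term and long-term algorithmic selections. arXiv:2605.06227.
\bibitem{Liu18} L. T. Liu, S. Dean, E. Rolf, M. Simchowitz, M. Hardt. Delayed impact of fair machine learning. \emph{ICML}, 2018.
\bibitem{Liu20} L. T. Liu, A. Wilson, N. Haghtalab, A. T. Kalai, C. Borgs, J. Chayes. The disparate equilibria of algorithmic decision making when individuals invest rationally. arXiv:1910.04123.
\bibitem{MG} H. Montaseri, A. Gohari. Impact of fairness regulations on institutions' policies and population qualifications. arXiv:2404.04534.
\bibitem{MOS} H. Mouzannar, M. I. Ohannessian, N. Srebro. From fair decision making to social equality. \emph{FAT*}, 2019. Numbering follows arXiv:1812.02952.
\bibitem{Neely} M. J. Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
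\bibitem{RL} R. Raab, Y. Liu. Unintended selection: persistent qualification rate disparities and interventions. \emph{NeurIPS}, 2021.
\bibitem{RVF} M. Rateike, I. Valera, P. Forr\'e. Designing long-term group fair policies in dynamical systems. arXiv:2311.12447.
\bibitem{RH} D. Ryabko, M. Hutter. On the possibility of learning in reactive environments with arbitrary dependence. \emph{Theoretical Computer Science} 405, 2008.
\bibitem{WK} J. Williams, J. Z. Kolter. Dynamic modeling and equilibria in fair decision making. arXiv:1911.06837.
\bibitem{Yin} T. Yin, R. Raab, M. Liu, Y. Liu. Long-term fairness with unknown dynamics. arXiv:2304.09362.
\bibitem{Zhang} X. Zhang, R. Tu, Y. Liu, M. Liu, H. Kjellstr\"om, K. Zhang, C. Zhang. How do fair decisions fare in long-term qualification? \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix
\section{Deferred proofs}\label{apx}

\subsection{Section \ref{sec:myopic}}

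\subsubsection{Proposition \ref{prop:pivot}}
\begin{proof}
Given a common total rate $s$, it is optimal to select the qualified first, so $\beta_j=((s-\pi_j)_+,\min(\pi_j,s))$. The resulting utility is piecewise linear in $s$, with right derivative $u(1)-(u(1)-u(0))\sum_{j:\pi_j\le s}g_j$. This is positive for $s<\pi_p$ and nonpositive for $s\ge\pi_p$.
\end{proof}

\subsubsection{Theorem \ref{th:myopic}}
\begin{proof}[Proof of (a)]
Let $s(t)$ be the \UN{} trajectory from $\pi_p(0)$, and let $e$ be its limit. Consider the Lipschitz scalar equation
\[
\dot z=F\big(z,((s(t)-z)_+,\min(z,s(t)))\big).
\]
Its solutions do not cross, and $s$ is one of them. So its solutions from $\pi_1(0),\dots,\pi_m(0)$ stay ordered and form the trajectory of myopic AA, with $\pi_p=s$.

Suppose $(-)$ and $(+)$ hold at $e$. A group $j>p$ receives the same pair $(0,s)$ as the pivot. If $e<1$, then $r(0,s(t))\to r(0,e)>0$, and \eqref{eq:gap} applied to these two groups gives $\pi_j\to e$. If $e=1$, the same follows from $s\le\pi_j\le1$.

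A group $j<p$ has $\pi_j\le s$, which suffices if $e=0$. Otherwise fix $\epsilon\in(0,e)$. By $(+)$ and compactness there is $\gamma>0$ such that, for all large $t$, $F(z,(s(t)-z,z))\ge\gamma$ on $[0,e-\epsilon]$. Hence $\pi_j\ge e-\epsilon$ eventually, and so $\pi_j\to e$.

Conversely, let $e$ be any \UN{} equilibrium. If $(-)$ fails, then $F(\cdot,(0,e))\equiv0$. Start groups $1,\dots,p$ at $e$ and the others at $1$; nothing moves. If $(+)$ fails at $z<e$, start groups $1,\dots,p-1$ at $z$ and the others at $e$. The latter stay at $e$. The former solve an autonomous scalar equation with nonpositive initial velocity, so they never exceed $z$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $y_t=\min_j\pi_j(t)$. Step $t$ applies the same affine map $x\mapsto f_0(0,y_t)+(1-r(0,y_t))x$ to every group. Hence $\Delta(t+1)=|1-r(0,y_t)|\,\Delta(t)$. The map is the identity when $r=0$, and is $x\mapsto1-x$ when $r=2$.

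If $r(0,z)=0$ with $z<1$, groups placed at $z$ and $1$ never move. If $r(0,z)=2$ with $z<1/2$, groups placed at $z$ and $1-z$ swap forever. So both conditions are necessary.

Suppose both hold and $\Delta(t)\downarrow d>0$. Then $|1-r(0,y_t)|\to1$. Pass to a subsequence along which $y_t\to z$ and $y_{t+1}\to z'$. Both limits are at most $1-d$, so $r(0,z)=r(0,z')=2$, and thus $z,z'\ge1/2$. Along the subsequence the affine maps converge to $x\mapsto1-x$, so $z'=1-(z+d)<1/2$. This is a contradiction.
\end{proof}

\subsection{Section \ref{sec:main}}

The functions $F$ and $U$ are Lipschitz, and $W(z)=\{\beta_z^\tau:\tau\in[0,1]^2\}$. So there is a constant $L$, not known to the policy, with
\begin{equation}\label{eq:lip}
|H(z)-H(z')|\le L|z-z'|,\qquad |M(z,\lambda)-M(z',\lambda)|\le L(1+\lambda)|z-z'|.
\end{equation}
Also, $M$ is convex in $\lambda$, and $v$ is upper semicontinuous as an infimum of continuous functions.

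\subsubsection{Theorem \ref{th:main}: equality and safety}

Put $\bar z=\min(y_0,e)$.

\begin{lemma}\label{lem:sweep}
The sweep ends by time $1/2$, and its output $\alpha$ has the following properties.
\begin{enumerate}
\item If $e=0$ then $\alpha=0$. If $e>0$ then $\alpha<e$ and $h>0$ on $[\alpha,e)$. Consequently $H>0$ on $[\alpha,c)$.
\item The mobility $\rho:=r(0,\alpha)$ of the fallback is positive.
\item During the sweep $\pi_1\ge\bar z-\eta$. From its end onward $\pi_1\ge\alpha\ge\bar z-\eta$, so the fallback is always available.
\end{enumerate}
\end{lemma}
\begin{proof}
If $y_0<e$ then $h>0$ on $[y_0,e)$, and if $y_0>e$ then $h<0$ on $(e,y_0]$.

Suppose $\bar z>0$. Then $h>0$ immediately to the left of $\bar z$, by continuity if $y_0<e$ and by Assumption \ref{as} otherwise. Also $h$ takes no positive value on $(\bar z,y_0]$. So $\hat z$ becomes defined once $b_t<\bar z$, and it equals $\bar z$. The sweep stops when $b_t=\ell$, where $\ell<\bar z$ is the largest among $0$, $\bar z-\eta$ and the zeros of $h$ below $\bar z$. Thus $h>0$ on $(\ell,e)$, and this interval contains $\alpha=(\ell+\bar z)/2$. Throughout the sweep,
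\[
\pi_1(t)\ge y_0-t=\frac{y_0+b_t}2\ge\frac{\bar z+\ell}2=\alpha\ge\bar z-\eta .
\]

Suppose $\bar z=0$. Then either $y_0=0$, or $e=0$ and $h\le0$ on $[0,y_0]$. In both cases $\alpha=0$. If $e>0$, then $y_0=0$ and $h>0$ on $[0,e)$. This proves the first claim, whose last part follows from $H\ge h$ and the definition of $c$.

If $e>0$, then $\rho\ge f_0(0,\alpha)\ge h(\alpha)>0$. If $e=0$, then $\rho>0$ by Assumption \ref{as}.

It remains to show that the stages preserve $\pi_1\ge\alpha$, which is trivial if $\alpha=0$. The fallback preserves it because $F(\alpha,(0,\alpha))=h(\alpha)\ge0$. Any other round starts with $\pi_1\ge\alpha+\delta$ and lasts for time $\delta$, and $|\dot\pi_1|\le1$.
\end{proof}

\begin{proof}[Proof of (i) and (ii)]
The rates are common to all groups, so by \eqref{eq:gap} the order is preserved and the gap never increases. Part (ii) now follows from Lemma \ref{lem:sweep}. Stage $n$ has length $n^3+n^4$, so a time $T$ in stage $n\ge4$ satisfies $T=\Theta(n^4)$. By then the fallback has been used for time at least $(n/2)^3$. Hence $\Delta(T)\le\exp(-\rho n^3/8)$.
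\end{proof}

\subsubsection{Theorem \ref{th:main}: utility}

The key step is that a suitable target performs well in \emph{every} block, whatever state the earlier blocks have left behind.

\begin{lemma}\label{lem:block}
Let $\alpha<z<c$, or let $z=\alpha=0$. There are $C$ and $n_0$ such that, in each stage $n\ge n_0$, every block with target $\zeta=\lfloor nz\rfloor/n$ has average utility at least $v(z)-C/n$.
\end{lemma}
\begin{proof}
All implied constants are independent of $n$, of the block and of the round. Since $H(z)\ge0$, \eqref{eq:vb} gives $|v(z)|\le1$. Put
\[
\Lambda(y)=n(\zeta-y)_+,\qquad \Phi(y)=\tfrac n2(\zeta-y)_+^2,\qquad\text{so that }\Phi'=-\Lambda .
\]

\emph{Step 1.} We show that, uniformly in $y\in[\alpha,1]$,
\begin{equation}\label{eq:key}
M(y,\Lambda(y))\ge v(z)-O(1/n).
\end{equation}
If $y\ge\zeta$, the left side is $u(1)y\ge u(1)z-1/n\ge v(z)-1/n$. This covers the case $z=0$.

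Otherwise $\alpha\le y<\zeta\le z$, and $\gamma:=\min_{[\alpha,z]}H$ is positive by Lemma \ref{lem:sweep}. If $\Lambda(y)\ge2/\gamma$, a pair attaining $H(y)$ shows that $M(y,\Lambda(y))\ge-1+2\ge v(z)$. If $\Lambda(y)<2/\gamma$, then $z-y\le(1+2/\gamma)/n$, and \eqref{eq:lip} gives
\[
M(y,\Lambda(y))\ge M(z,\Lambda(y))-\frac{L(1+2/\gamma)^2}n\ge v(z)-\frac{L(1+2/\gamma)^2}n .
\]

\emph{Step 2.} We show that
\[
S(t):=U_t-\frac d{dt}\Phi(\pi_1(t))=U_t+\Lambda(\pi_1(t))\,\dot\pi_1(t)
\]
has average at least $v(z)-O(1/n)$ over each round of the block.

In a fallback round, $\alpha>0$, so $h(\alpha)>0$. Also $\pi_1\in[\alpha,\alpha+2\delta]$. For large $n$ this gives
\[
\dot\pi_1=h(\alpha)-\rho(\pi_1-\alpha)\ge h(\alpha)/2,\qquad \Lambda(\pi_1)\ge n(z-\alpha)/2 .
\]
Since $U_t\ge0$, we get $S\ge1\ge v(z)$ for large $n$.

Consider any other round, starting at $y\ge\alpha$. Throughout it $|\pi_1-y|\le\delta$. The first step of the stage ensures $\Delta\le\exp(-\rho n^3)\le\delta$ for large $n$. So while $\tau$ is played, the actual pair is within $O(\delta)$ of $\beta_y^\tau$, and
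\[
U_t=U(\beta_y^\tau)+O(\delta),\qquad \dot\pi_1=F(y,\beta_y^\tau)+O(\delta).
\]
In particular $\hat F(\tau)=F(y,\beta_y^\tau)+O(\delta)$ for every grid point $\tau$. Every pair in $W(y)$ is within $\delta$ of $\beta^\tau_y$ for some grid point. Finally $\Lambda(y)\le n$ and $|\Lambda(\pi_1)-\Lambda(y)|\le n\delta$. So after the trials, the choice of $\tau$ and \eqref{eq:key} give
\[
S(t)\ge M(y,\Lambda(y))-O(n\delta)\ge v(z)-O(1/n).
\]
During the trials $S\ge-1-n$. They fill a fraction $n^{-2}$ of the round, so they lower the average by $O(1/n)$.

\emph{Step 3.} Sum over the rounds. The block has length $n^2$ and $0\le\Phi\le n/2$. So the averages of $U_t$ and $S$ over the block differ by at most $1/(2n)$.
\end{proof}

\begin{proof}[Proof of (iii)]
Fix $z$ as in Lemma \ref{lem:block} and a stage $n\ge n_0$. Call a block \emph{bad} if its average utility is below $v(z)-C/n$. The record of the target $\lfloor nz\rfloor/n$ never drops below this number. So a target that has had a bad block is not chosen again in the stage, and there are at most $n+1$ bad blocks.

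Now bound the integral of $v(z)-U_t$ over any initial part of the stage. The first step contributes at most $2n^3$. The bad blocks and one unfinished block contribute at most $2n^2(n+2)$. The other blocks contribute at most $Cn^3$. The total is $O(n^3)$. The sweep and the stages before $n_0$ contribute $O(1)$. Summing over stages, and using $T=\Theta(n^4)$ in stage $n$, gives
\begin{equation}\label{eq:regret}
\int_0^TU_t\,dt\ge Tv(z)-O(T^{3/4}).
\end{equation}
By Lemma \ref{lem:sweep}, this applies to every $z\in[e,c)$, which proves (iii) when $c>e$. If $c=e>0$, then $V=u(1)e$. Apply \eqref{eq:regret} to $z\in(\alpha,e)$, where $v(z)=u(1)z$, and let $z\uparrow e$. If $c=e=0$, apply it to $z=0$.
\end{proof}

\subsubsection{Theorem \ref{th:main}: optimality}

\begin{lemma}\label{lem:storage}
Let $J\subseteq[0,1]$ be an interval containing $0$ on which $v<\theta$. If, under some policy, $\pi_j(t)\in J$ for all $t\ge t_0$, then $\limsup_{T\to\infty}\frac1T\int_0^TU(\beta_j(t))\,dt\le\theta$.
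\end{lemma}
\begin{proof}
Each $z\in J$ has some $\lambda_z\ge0$ with $M(\cdot,\lambda_z)<\theta$ on a neighborhood of $z$. Average these constants by a locally finite partition of unity on $J$ subordinate to the neighborhoods. Since $M$ is convex in $\lambda$, this gives a continuous $\lambda:J\to[0,\infty)$ with $M(z,\lambda(z))<\theta$ on $J$.

Let $\Psi(z)=\int_0^z\lambda\ge0$. For almost every $t\ge t_0$,
\[
U(\beta_j)+\frac d{dt}\Psi(\pi_j)=U(\beta_j)+\lambda(\pi_j)F(\pi_j,\beta_j)<\theta .
\]
Hence $\int_{t_0}^TU(\beta_j)\,dt\le\theta(T-t_0)+\Psi(\pi_j(t_0))$.
\end{proof}

\begin{proof}[Proof of (iv)]
Let $D=[0,c]$ if $c=e$, and $D=[0,c)$ if $c>e$. Recoverability says that $\pi_1(0)\in D$. Under any policy, $\dot\pi_1\le H(\pi_1)\le L|\pi_1-c|$ almost everywhere. By Gr\"onwall's inequality, $\pi_1$ can neither reach $c$ from below in finite time nor rise above $c$. So it stays in $D$.

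On $D$ we have $v\le V$, because $v(z)\le u(1)z\le v(e)$ for $z\le e$. By Lemma \ref{lem:storage}, the upper long-run average of $U(\beta_1)$ is at most $V$. Under full equality $U_t-U(\beta_1(t))\to0$, which proves the first statement.

For the second statement, we first show that $v(c)\le V$. This is clear if $c=e$. Otherwise $H(c)=0$, and by hypothesis this maximum is attained at a unique pair $\beta^*$. Let $\beta^\lambda$ attain $M(c,\lambda)$. Since $M(c,\lambda)\ge U(\beta^*)\ge-1$, we have $-2/\lambda\le F(c,\beta^\lambda)\le0$. By compactness, $\beta^\lambda\to\beta^*$ as $\lambda\to\infty$. As $v(c)\le M(c,\lambda)\le U(\beta^\lambda)$, it follows that $v(c)\le U(\beta^*)$.

For $z\in[e,c)$, let $w_z\in W(z)$ attain $H(z)>0$. Then $V\ge v(z)\ge U(w_z)$ by \eqref{eq:vb}. By compactness, $w_z\to\beta^*$ as $z\uparrow c$. So $V\ge U(\beta^*)\ge v(c)$.

Now let $\theta>V$. By upper semicontinuity, $v<\theta$ on $J=[0,c+\epsilon)\cap[0,1]$ for some $\epsilon>0$. If $\Delta\to0$, every group eventually stays in $J$, since $\pi_1\le c$. Apply Lemma \ref{lem:storage} to each group and let $\theta\downarrow V$.
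\end{proof}

\subsubsection{Theorem \ref{th:limits}}

All auxiliary functions below are $C^1$ with values in $[0,1]$. If $f_0=f_1=\phi$, then status quo bias holds, $F(z,\beta)=\phi(\beta)-z$, and the \UN{} map is $\phi(0,\cdot)$.

\begin{proof}[Proof of (a)]
Suppose that at some state $(\pi_1,\pi_2)=(y,x)$ with $y<x$ the policy gives group 1 a pair $\beta_1$ with $a_1>0$. Choose $\chi$ that vanishes on the line $a=0$ and has $\chi(\beta_1)=1$. Let $f_0=(1-\chi)x$ and $f_1=f_0+\chi$, so that $F(z,\beta)=(1-\chi(\beta))(x-z)$. The \UN{} map is the constant $x$, so the instance starting at $(y,x)$ is regular. But neither group moves, a contradiction. Hence $a_1=0$ whenever $\pi_1<\pi_2$.

Now take $f_0=f_1=\psi(a+b)$ and the recoverable start $(0,1)$. Then $\pi_2(t)\ge\exp(-t)>0$. While $\pi_1<\min(\pi_2,0.7)$ we have $a_1=0$, and so $\dot\pi_1=-\pi_1$. Thus $\pi_1\equiv0$, and equality forces $\pi_2\to0$. Under \AAp, group 2 stays at $1$, the total rate is $1$, and $\dot\pi_1=1-\pi_1$.
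\end{proof}

\begin{proof}[Proof of (b)]
Let $\chi$ vanish on $[0,0.99]$, with $\chi(1)=1$. Let $\xi$ be nondecreasing, equal to $0$ on $[0,0.45]$ and to $1/2$ on $[0.48,1]$. Start at $(0.48,1)$ with
\[
f_0=f_1=\phi(a,b)=\psi(b)+(1-\psi(b))\,\chi(a+b)\,\xi(b).
\]
The \UN{} map is $\psi$ for any choice of $\xi$, so the instance is regular. While $\pi_1\le0.7$ we have $\phi(\beta_1)\le1/2$. Hence $\pi_1(t)\le1/2-0.02\exp(-t)$ for all $t$.

Let $T\le\infty$ be the first time that $\pi_1=0.45$, and put $Q=\pi_2-2\pi_1$, so that $Q(0)>0$. While $t\le T$ and $Q>0$, we have $\pi_2>0.9$. Let $s$ be the common total rate at such a time. If $s\le0.99$, then $\phi(\beta_1)=0$. If $s>0.99$, then $b_2\ge s-(1-\pi_2)>0.89$, so $\phi(\beta_2)=1$. In both cases $\phi(\beta_2)\ge2\phi(\beta_1)$, that is, $\dot Q\ge-Q$. So $Q$ stays positive, and the gap exceeds $0.45$, up to time $T$. Since the policy reaches equality, $T$ is finite.

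Replace $\xi$ by a nondecreasing $\tilde\xi$ that agrees with $\xi$ on $[0,1/2-0.02\exp(-T)]$ and equals $1$ on $[1/2,1]$. The two dynamics agree at every pair used up to time $T$. For group 1 this follows from $b_1\le\pi_1$. For group 2 it holds because $\chi(s)=0$ or $\psi(b_2)=1$. So the policy produces the same history in the new instance, and $\pi_1(T)=0.45$. From then on $\dot\pi_1=-\pi_1$ whatever the rates, and equality sends both groups to $0$.

Under \AAp{} in the new instance, group 2 stays at $1$ and group 1 at level $z$ receives $(1-z,z)$. Its velocity is at least $\tilde\xi(z)-z$, which is positive on $[0.48,1)$. So it tends to $1$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\sigma$ be nondecreasing with exactly five fixed points, among them $0$, $1/2$ and $1$, and let it be constant near each of these three. Run the policy from $(1/2,1)$ with $f_0=f_1=\phi(a,b)=\sigma(b)$. In DT a group that receives $\beta$ moves to $\phi(\beta)$, so group 1 never exceeds $1/2$. Changing $\phi$ inside $P=\{a>0,\ b>0\}$ leaves the \UN{} map unchanged and keeps the instance regular.

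Suppose the policy never uses a pair in $P$. Change $\phi$ inside $P$ so that $\phi(1/2,1/2)=1$. The policy's trajectory is unchanged, while \AAp{} brings both groups to $1$ in one step.

Otherwise, let $\beta\in P$ be a pair used at the first time that any pair in $P$ is used. Change $\phi$ inside $P$ so that $\phi(\beta)=0$. The policy acts as before up to and including that time. The group that receives $\beta$ falls to $0$, and it stays there because $\phi(a,0)=0$ for all $a$. On this instance \AAm{} brings both groups to $1/2$ in one step.
\end{proof}

\end{document}
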